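# Copying Needs a Reset: Data-Dependent Positions in Finite-Precision Transformers with Clipped Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

2D-RoPE lets one attention layer copy strings far longer than its training data. Many other encodings also compute position IDs from the text, and it has been unclear which of them could copy at all lengths, given enough layers. We settle this for *clipped Transformers*: causal models with finite-precision hidden states and global attention, whose heads distinguish finitely many position offsets. Depth and width are arbitrary, and every layer may compute its own unbounded position IDs, either as gated counters or in arbitrary groups. We prove that such a model copies all binary strings only if it *resets* a position ID, and that one layer with one resetting counter suffices. In the same model, we determine exactly which regular text formats can be copied with the row and column IDs of 2D-RoPE. General multi-line text cannot, at any depth and with any amount of chain of thought. We also show that reversal needs a linear scratchpad with the gated counters of Auto-2D-RoPE, and a nearly quadratic one with row and column IDs. The results on copying without a scratchpad transfer to wide rotary heads with random frequencies, fixed weight profiles and rounded logits.

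## 1 Introduction

Language models that solve hard reasoning problems still make mistakes when asked to repeat a string. Wen et al. (2026) documented this for frontier models and proposed 2D-RoPE, which gives each token a row ID and a column ID. One layer with this encoding learns to copy and keeps copying far beyond its training length. Their Auto-2D-RoPE goes further and computes the IDs from the hidden states.

Their impossibility theorem covers one layer with a shift-invariant encoding, and they leave the multi-layer case open. Behind this lies a design question. Many encodings now let the text determine positions, including CoPE, forgetting attention, Selective RoPE and PaTH. Is 2D-RoPE one solution among many, or does it contain something that every solution must share? And what can it still not do?

**The Setting.** Up to any prescribed length, two layers with suitably tuned 1D rotations can copy (Wen et al., 2026; Guo et al., 2026). The question therefore concerns one model that works at all lengths. As in the length-generalization theory of Huang et al. (2025), we let a head distinguish only finitely many offsets, apart from periodic information. We also keep hidden states in finite precision. We call these models *clipped Transformers*. Their attention is global, their attention sums may be exact, and their position IDs are unbounded and depend on the data.

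**The Missing Ingredient Is a Reset.** We show that a clipped Transformer that copies all strings must run a position ID along the source and then erase it, as a line break erases the column ID. Further coordinates, signed increments, non-commuting increments, leaky gates and depth cannot substitute for this operation.

**Our Method: Two-Block Elimination.** The standard lower bound for copying shows that few bits pass from the prompt to the answer. With data-dependent positions this is false: a signed counter with no reset reverses a string, so all its bits pass. Instead, we construct two different blocks of text on which every layer acts block by block. We then show that, without a reset, the model cannot recover the order of two early blocks in time to copy them.

Our contributions are the following. The first three concern clipped Transformers.

- Copying all binary strings requires a reset, for all position groups and all depths, and one reset suffices. For integer counters with bounded precision, we bound the first failing length independently of the width (Section 3).
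- We classify the regular formats that can be copied without resets, and those that can be copied with row and column IDs. Text with one bit per line belongs to neither class (Section 4.1).
- We bound the scratchpad needed for copying and reversal under five families of encodings (Section 4.2).
- Rotary heads with $d$ random frequencies, fixed weight profiles and generically rounded logits agree with a clipped model up to length $e^{\Omega(d)}$, with high probability. Without a reset they fail on a fixed string, however large $d$ is (Section 4.3).

All results concern what a model can represent. We do not analyze training.

## 2 Related Works

**Positional Encoding.** RoPE (Su et al., 2024), ALiBi (Press et al., 2022) and clipped relative embeddings (Shaw et al., 2018) depend on token distance. CoPE (Golovneva et al., 2024), forgetting attention (Lin et al., 2025), Selective RoPE (Movahedi et al., 2025) and PaTH (S. Yang et al., 2025) accumulate data-dependent increments between the key and the query. Position coupling (Cho et al., 2024) and Abacus embeddings (McLeish et al., 2024) assign matching IDs to corresponding tokens. Our one-layer copier is essentially the construction of Wen et al. (2026), and our reverser uses coupled IDs. The new content is that the underlying operations are necessary.

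**Length Generalization and Copying.** Jelassi et al. (2024) copy by matching local contexts, and Zhou et al. (2024) observed that repeated tokens obstruct length generalization. Han et al. (2026) prove a necessary condition for a single head with a relative encoding. Kraus et al. (2026) show that chain of thought in C-RASP, a counting language that models length-generalizing Transformers, stays within $\mathsf{TC}^0$. They escape this bound with a growing vocabulary. Our vocabulary is finite.

**Proof Techniques.** Removing layers one at a time while restricting the inputs is the strategy behind the C-RASP depth hierarchy of A. Yang et al. (2025). Our restriction must also control position IDs in arbitrary groups. For this it uses a padded Thue–Morse substitution and idempotents in finite monoids. Our quadratic lower bound adapts the crossing sequences of Hennie (1965). The corresponding scratchpad is written row by row, in the manner of Hou et al. (2024).

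**Comparison with Huang et al. (2025).** This is the closest lower bound. It shows by communication complexity that Limit Transformers with periodic and local position information cannot copy. There, positions do not depend on the data. Our class contains their language C-RASP[periodic, local]. It also contains models that reverse strings, to which a logarithmic communication bound cannot apply.

**Comparison with Guo et al. (2026).** They prove that rounded summation makes models with an eventually constant distance bias fail on constant strings. For that class, their failure length is much smaller than ours. Our theorem also allows exact summation and data-dependent positions, where constant strings are easy. Their positive construction computes the distance to the last delimiter modulo small primes, and so emulates a reset up to a chosen length.

## 3 Clipped Transformers without Resets Fail to Copy

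In this section we define the model, state the main theorem and sketch its proof.

### 3.1 Our Setting

**Tasks.** The vocabulary is finite. It contains a line break $\langle\mathrm{NL}\rangle$ and special tokens $\langle\mathrm{I}\rangle,\langle\mathrm{O}\rangle,\langle\mathrm{A}\rangle,\langle\mathrm{EOS}\rangle$. A text $s$ contains no special token but may contain line breaks. Its prompt is
$$\langle\mathrm{I}\rangle\; s\;\langle\mathrm{NL}\rangle\langle\mathrm{O}\rangle .$$
A model computes $f(s)$ if greedy decoding continues the prompt with $f(s)\langle\mathrm{EOS}\rangle$. It does so *with scratchpad* $w$ if it generates $w\langle\mathrm{NL}\rangle\langle\mathrm{A}\rangle f(s)\langle\mathrm{EOS}\rangle$, where $w$ contains neither $\langle\mathrm{A}\rangle$ nor $\langle\mathrm{EOS}\rangle$. There is no scratchpad unless we say so.

**Position Registers.** A layer receives states $h_1,h_2,\dots$ from a finite set $Q$. A *register* has a starting value $p_0$ and an update map $T_a$ for each $a\in Q$. It assigns the position IDs $p_i=T_{h_i}(p_{i-1})$. There are two kinds.

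- A *group register* takes values in an arbitrary group. Each update is a *step* $p\mapsto pg_a$ or a *reset* $p\mapsto g_a$. The offset from key $j$ to query $i$ is $p_j^{-1}p_i$. When the group is $\mathbb Z$, we call it a *signed counter*.
- A *gated counter* takes values in $\mathbb N$. Its updates are $p\mapsto\lfloor u_ap+v_a\rfloor$, with $0\le u_a\le1$ and $v_a\ge0$. An update is a *step* if $u_a=1$, a *reset* if $u_a=0$, and a *leak* otherwise. The offset is $p_i-p_j$. When all updates are steps, we call it a *forward counter*.

Gated counters are the coordinates of Auto-2D-RoPE, stored in fixed point with an unbounded integer part.

**Heads.** A head has finitely many registers, each with a finite *window* of offsets. *Clipping* replaces an offset outside the window by a symbol $\bot$. The key itself remains visible. The *view* of query $i$ is the word $V_{i,1}\cdots V_{i,i}$, where
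$$V_{i,j}=(h_j,\ \text{the clipped offsets from } j \text{ to } i).$$
The head may also run a finite automaton over the view. Formally, it has a homomorphism $\mu$ from such words to a finite monoid. The *type* of key $j$ is
$$\bigl(V_{i,j},\ \mu(V_{i,j+1}\cdots V_{i,i})\bigr).$$
There are finitely many types. The head's *histogram* counts the keys of each type.

**Definition 3.1 (Clipped Transformer).** A layer has finitely many heads and outputs $h_i'=\Phi(h_i,H_i)$, where $H_i$ lists their histograms. The map $\Phi$ takes finitely many values and is *tame*: for every state $a$ and all nonnegative integer vectors $H,H'$, the sequence $\Phi(a,H+mH')$ is eventually constant in $m$. A clipped Transformer is a finite stack of layers. The first layer reads the tokens, and the next token is a function of the last output state.

Softmax attention with rounded outputs is tame, with or without logarithmic scaling of the logits, and so is hard attention. The definition covers fixed-precision ALiBi, forgetting attention and CoPE with capped positions, all of which use forward counters. Appendix A checks these claims.

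### 3.2 Copying Needs a Reset

**Theorem 3.2.**

(a) *Suppose that a clipped Transformer copies every binary string. Then there are binary strings $\sigma,z$ and a constant $K$ with the following property. For every sufficiently large $B$, when the model copies $\sigma z^B$, some register advances by the same element of infinite order across each of the $B$ copies of $z$. This register is then reset within the $K$ tokens that follow the source. In particular, no clipped Transformer without resets copies every binary string.*

(b) *Let $\gamma$ be an element of infinite order in any group. One layer with one head, whose only register has the step $\gamma$ and a reset, can copy every text.*

Part (a) says that every copier in this class computes something like a column ID on these inputs. It also shows that a leak cannot replace a reset, however small its factor $u_a>0$.

For integer counters we can bound the failing length. Call a clipped Transformer *$\rho$-bounded*, for an integer $\rho\ge2$, if it satisfies three conditions.

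1. Its registers are signed counters with steps and windows in $[-\rho,\rho]$.
2. The heads of each layer share one $\mu$, which ignores offsets and takes at most $\rho$ values.
3. The map $\Phi$ depends on the histograms only through signs of linear forms. Each form reads one head and has integer coefficients in $[-\rho,\rho]$.

Softmax heads with exact sums and $p$-bit fixed-point exponentials, values and outputs meet the last condition with $\rho=2^{O(p)}$.

**Theorem 3.3.** *A $\rho$-bounded clipped Transformer with $\ell$ layers and no resets fails to copy some binary string of length at most $\rho^{4^{\ell+2}}$. The bound does not depend on the number of states, heads or registers.*

Thus, at constant depth, copying up to length $n$ without resets requires $\rho\ge n^{\Omega(1)}$, whatever the width. With a reset, $\rho=2$ works at all lengths.

**Proof Sketch.** We build a prefix $\pi$ and distinct blocks $z_0,z_1$ of equal length. On every input $\pi z_{b_1}\cdots z_{b_m}$, the states that enter any layer inside block $r$ will depend only on $b_r$. The proof has three steps.

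1. Suppose that this holds below some layer. By regrouping blocks, we make each register of the layer either *parked* or *escaping*. A parked register has the same value at all block boundaries. For an escaping register, offsets across many blocks lie outside the window.
2. We pass to the larger blocks $z_0z_1z_0^{R+1}$ and $z_1z_0z_0^{R+1}$. For large $R$, these contribute identical histograms to every query in a later block. The histogram then depends on earlier blocks only through their number. Tameness removes this dependence, and we can move up one layer.
3. After the last layer, we compare $\pi z_0z_1z_0^{B+1}$ with $\pi z_1z_0z_0^{B+1}$. Parked registers do not reveal the exchange. Escaping registers have moved too far to return in the bounded time before the first differing symbol is due, unless they are reset.

The hard strings consist of nested repetitions, as do the Recursive-Flip strings on which Wen et al. observed failures. Full proofs are in Appendices B and C.

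## 4 What 2D Positions Can and Cannot Do

2D-RoPE has a reset, but it is tied to line breaks. We now determine what this restriction costs, and then relate clipped heads to rotary heads.

### 4.1 The Formats That Can Be Copied

Following Wen et al., the column ID is $0$ at the first token and immediately after each line break, and otherwise increases by one. The row ID counts the preceding line breaks. Once the states record the previous token, the column ID is a gated counter and the row ID is a forward counter.

A *2D model* is a clipped Transformer in which every register is the column ID or a forward counter. This allows row and column IDs to be mixed with 1D positions, CoPE and forgetting attention.

Let $L$ be a regular set of texts. Take a deterministic automaton for $L$, and delete the states that lie on no accepting path. A transition is *inside* a strongly connected component if both of its ends are. A component is *branching* if one of its states has two outgoing transitions inside it.

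**Theorem 4.1.** *Let $L$ be regular.*

(a) *Some clipped Transformer without resets copies every text in $L$ if and only if no component is branching.*

(b) *Some 2D model copies every text in $L$ if and only if no branching component has a line-break transition inside it. If this condition fails, no 2D model copies $L$ even with an unlimited scratchpad.*

*In the positive cases two layers suffice, with no register in (a) and only the column ID in (b).*

By part (a), registers without resets add nothing to the regular formats that can be copied. By part (b), 2D models can copy a bounded number of arbitrary lines, but not text with one bit per line. Theorem 3.2(b) supplies the repair: add a counter that resets where the source and the answer begin.

### 4.2 Reversal and the Cost of a Scratchpad

The *scratchpad cost* of a model is the length of its longest scratchpad on binary inputs of length at most $n$.

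**Theorem 4.2.** *For clipped Transformers that are correct on all binary strings, the optimal scratchpad cost is as follows. The lower bounds hold at every depth, with constants depending on the model. The upper bounds use at most two layers.*

| Allowed registers | Copy | Reverse |
|---|---|---|
| Forward counters | impossible | impossible |
| Signed counters without resets | $\Theta(n)$ | none needed |
| Column ID and forward counters | none needed | $\Omega(n^2/\log n)$ and $O(n^2)$ |
| Gated counters | none needed | $\Omega(n)$ and $O(n^2)$ |
| Signed counters with resets | none needed | none needed |

Resets and negative steps are therefore incomparable. A reset lets the model reread the source from its beginning, while negative steps let it reread the source from its end. The updates of Auto-2D-RoPE can provide only the first. Theorems 4.1 and 4.2 are proved in Appendix D.

### 4.3 Wide Rotary Heads Are Clipped

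Consider a model as in Definition 3.1 whose registers are counters, and replace some heads by *rotary heads*. A rotary head has $J$ axes, and axis $t$ reads a vector $\Delta_t$ of unclipped offsets. For query state $a$ and key state $a'$, its logit is
$$s_0(a,a')+\sum_{t=1}^{J}\frac1d\sum_{r=1}^{d}\operatorname{Re}\Bigl[c_t(a,a';\beta_{t,r})\,e^{\mathrm i\langle\beta_{t,r},\Delta_t\rangle}\Bigr].\tag{1}$$
The logit is rounded using finitely many thresholds. It is then used in softmax or hard attention with a rounded output, as in Appendix A.

The frequencies $\beta_{t,r}$ are independent, and those of axis $t$ have a common density. The *weight profile* $c_t$ is the product of the query and key components at a given frequency. We assume that it is bounded, measurable and independent of $d$. For 2D-RoPE, the axes are the row and the column.

Write $\mathcal T_d$ for this random model. A *limiting logit* is the expectation of (1) for some states and offsets, possibly with some axes omitted. There are countably many, so all but countably many shifts of the thresholds avoid them.

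**Theorem 4.3.** *Assume that no limiting logit is a rounding threshold. Then there are a clipped Transformer $\mathcal T_\infty$ with the same registers and constants $c,C>0$ such that, with probability at least $1-Ce^{-cd}$, the models $\mathcal T_d$ and $\mathcal T_\infty$ agree on all inputs of length at most $e^{cd}$. Consequently, with probability $1-e^{-\Omega(d)}$:*

(a) *a model $\mathcal T_d$ without resets fails to copy a binary string that does not depend on $d$;*

(b) *a model $\mathcal T_d$ with only row and column IDs fails to copy a multi-line text that does not depend on $d$;*

(c) *a suitable one-layer model $\mathcal T_d$ with a reset copies all binary strings up to length $e^{\Omega(d)}$.*

In this family, a larger head dimension gives an exponential gain in copy length with a reset, while the copy length stays bounded without one. The proof is in Appendix E.

## 5 Conclusion

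For clipped Transformers, the feature of 2D-RoPE that makes copying possible is the reset of the column ID. No amount of depth and no choice of position group replaces it. Tying the reset to line breaks leaves general multi-line text out of reach, and immediate reversal needs more than gated counters.

Three questions remain. (i) Our theorems do not say whether training finds the reset. (ii) They do not cover unbounded-precision states, or exact rotations and Householder products with weights tuned to a target length. (iii) The scratchpad cost of reversal with gated counters is only determined to lie between linear and quadratic.

## A Preliminary for Theoretical Results

**Attention Is Tame.** Fix the query state. Suppose that a key of type $\tau$ has logit $s_\tau\in\mathbb R\cup\{-\infty\}$ and value coordinate $v_\tau$. The rounded softmax output is determined by the signs of finitely many linear forms
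$$\sum_\tau H(\tau)\,e^{s_\tau}(v_\tau-\theta),$$
where $\theta$ is a rounding threshold, together with the sign of the denominator. Along a ray $H+mH'$, each sign is eventually constant.

If the logits are multiplied by $\log n$, where $n$ is the number of keys, then $e^{s_\tau}$ becomes $n^{s_\tau}$. Along a nonconstant ray, $m$ is an affine function of $n$. The expression is then a finite sum of real powers of $n$, so its sign is again eventually constant.

Hard attention and subtraction of the largest logit also use the support of the histogram, which is constant for $m\ge1$. Finally, any function of the query state and the rounded head outputs is tame. This covers residual connections, normalization and MLPs.

**Encodings.** Token distance is the offset of a forward counter with unit steps. In fixed-point ALiBi and forgetting attention, the logit is a bounded content term minus a multiple of a forward counter's offset. The query's own key has offset zero, so weights underflow to zero beyond a finite window. CoPE sums nonnegative gates that depend on the query and key states. With fixed-point gates and capped positions, this amounts to one forward counter for each query state.

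**Finite-State Computation.** The type of the first key determines the image of the whole view under $\mu$. A head can therefore evaluate any finite automaton on its view. This covers the previous token, periodic encodings, fixed-precision recurrent layers and left-to-right rounded summation. Together with signs of affine forms in the counts, it also covers C-RASP[periodic, local].

All our constructions use only signs of linear forms, including tests for the presence of a type. They are therefore tame.

## B The Two-Block Theorem

Throughout this section we fix a clipped Transformer.

### B.1 Frames

For words $z_0,z_1$ and $b\in\{0,1\}^m$, write $z(b)=z_{b_1}\cdots z_{b_m}$. A *frame* is a triple $(\pi,z_0,z_1)$ of token strings with $|z_0|=|z_1|$ and $z_0\ne z_1$. A *refinement* is a frame
$$\bigl(\pi z(c),\ z(c_0),\ z(c_1)\bigr),$$
where $c,c_0,c_1$ are binary words and $c_0,c_1$ are distinct and of equal length. A refinement of a refinement is a refinement.

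A frame is *stable* for a layer if there are state words $\Pi,Z_0,Z_1$, of lengths $|\pi|,|z_0|,|z_1|$, such that the layer's input on $\pi z(b)$ is $\Pi Z(b)$ for every $b$. We allow $Z_0=Z_1$. For a stable frame, a register of that layer is:

- *parked* if its value at the end of $\Pi Z(b)$ is the same for all $b$;
- *escaping* if all letters of $Z_0$ and $Z_1$ act on it as steps, and every finite set contains $g(b)$ for only finitely many $b$. Here $g(b)$ is the product of the steps along $Z(b)$.

For a gated counter, products are sums in $\mathbb Z$. For an escaping register, $g(0)$ has infinite order.

Suppose that every register of a head is parked or escaping. A key is *far* from a query if all its escaping offsets are clipped to $\bot$. Let $P$ be any tuple of values of the parked registers at the query. For $\xi\in\{0,1\}$, let $W^P_\xi$ be the view of a block $Z_\xi$ whose keys are all far. This word does not depend on where the block lies, because the parked registers enter every block with the same values. The head is *balanced* if, for every $P$,
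$$\mu(W_0^P)=\mu(W_1^P)=e_P\quad\text{with}\quad e_P^2=e_P .$$

A frame is *normal* for a layer if it is stable, every register is parked or escaping, and every head is balanced.

Each of these properties survives refinement. For escape, this holds because the substitution $\xi\mapsto c_\xi$ is injective on words. For balance, each new far view is a nonempty product of old ones, and so has image $e_P$. Stability and parking are immediate.

**Theorem B.1 (Two-Block Theorem).** *Every frame has a refinement that is normal for all layers.*

### B.2 Proof of Theorem B.1

**Lemma B.2.** *Let $\varphi$ be a homomorphism from $\{0,1\}^*$ to a finite monoid $M$. There are distinct words $c_0,c_1$ of the same length, at most $|M|^2$, with the same idempotent image.*

*Proof.* Two of the $2^{|M|}$ words of length $|M|$ have the same image. Some power of this image, with exponent between $1$ and $|M|$, is idempotent. Raise both words to that power. ∎

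**Lemma B.3.** *A frame that is stable for a layer has a refinement that is normal for that layer.*

*Proof.* First refine with $c_0=01$ and $c_1=10$. From now on, both blocks contain the same set of letters. We treat the registers one at a time. For the current register, let $\mathcal O$ be its set of values at the ends of the words $\Pi Z(b)$.

*Case 1: $\mathcal O$ is finite.* The blocks act on $\mathcal O$. Apply Lemma B.2 to the monoid of maps from $\mathcal O$ to itself, and refine with $c=c_0$. Both new blocks act by the same idempotent map, and the new prefix ends in the image of that map. The register is parked.

*Case 2: $\mathcal O$ is infinite.* If the blocks contained a reset, we would have $|\mathcal O|\le3$. If they contained a leak with factor $u<1$, each block would map $p$ to at most $up+C$ for a constant $C$, and $\mathcal O$ would be bounded. So all their letters are steps, and $g$ is a homomorphism into a group.

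If $g$ is injective, the register is escaping. Otherwise, take $b\ne b'$ with $g(b)=g(b')$. We may assume that $|b|=|b'|$. Indeed, if $|b|<|b'|$, choose a bit $\xi$ different from letter $|b|+1$ of $b'$. Then $b\xi b'$ and $b'\xi b$ are distinct, and have the same length and the same image.

Refine with $c_0=b$ and $c_1=b'$. Both blocks now have the same product $\gamma$. If $\gamma$ has infinite order, the register is escaping. If not, Case 1 applies.

It remains to balance the heads. For each head, the pairs $(W_0^P,W_1^P)$ range over a finite set, since they are words of fixed length over a finite alphabet. Apply Lemma B.2 to the product of the finitely many homomorphisms $b\mapsto\mu(W^P(b))$, and refine once more. ∎

**Lemma B.4.** *A frame that is normal for a layer has a refinement that is stable for the next layer.*

*Proof.* Consider an escaping register, a key in $\Pi$ or in some block, and a query in a later block. Let $b$ list the whole blocks between them. The offset is $\alpha\,g(b)\,\omega$. Here $\alpha$ is the offset from the key to the end of its block or of $\Pi$, and $\omega$ is the product along the query's block up to the query.

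Both $\alpha$ and $\omega$ range over finite sets. Hence only finitely many $b$ allow the offset to lie in the window. Choose $R\ge1$ so that, in every head, a key is far whenever at least $R$ whole blocks separate it from the query.

Put
$$c_0=01\,0^{R+1},\qquad c_1=10\,0^{R+1},$$
and call $Z(c_0)$ and $Z(c_1)$ *superblocks*. Consider a query at place $t$ of a superblock $Z(c_\xi)$, preceded by $\Pi$ and $m\ge1$ superblocks. Fix a head. The query's input state and its parked values $P$ depend only on $(\xi,t)$.

Split the view as $V^\Pi\,W\,U$. The part $V^\Pi$ covers $\Pi$. The part $U$ covers the last $R+1$ blocks of the preceding superblock and the first $t$ places of the current one. The part $W$ covers the blocks in between.

The word $U$ depends only on $(\xi,t)$. Its states are $Z_0^{R+1}$ followed by a prefix of $Z(c_\xi)$. Its escaping offsets are products within this stretch, and its parked values are determined within each block.

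The first block of $U$ is far, and so is everything before it. Thus $V^\Pi$ depends only on $P$. Moreover, $U$ begins with $W_0^P$, which gives
$$e_P\,\mu(U)=\mu(U).$$
For a key in a block of $W$, the monoid part of its type is therefore
$$\mu(\text{the rest of that block's view})\,\mu(U).$$
The same formula holds for keys in $\Pi$, with $V^\Pi$ in place of the block. So each block of $W$ contributes a histogram that depends only on its own letter and on $(\xi,t)$. The contributions of $V^\Pi$ and $U$ depend only on $(\xi,t)$.

Whichever superblocks precede the query, $W$ covers $m$ blocks with letter $1$ and $(m-1)(R+2)+1$ blocks with letter $0$. Taking all heads together, the histograms equal
$$H_{\xi,t}+(m-1)H'_{\xi,t}\tag{2}$$
for nonnegative integer vectors depending only on $(\xi,t)$.

There are finitely many pairs $(\xi,t)$. By tameness, there is $m_0\ge1$ such that the output state depends only on $(\xi,t)$ whenever $m\ge m_0$. Refine with $c_0$, $c_1$ and $c=c_0^{m_0}$. By causality, the outputs on the new prefix do not depend on what follows it. The refined frame is stable for the next layer. ∎

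*Proof of Theorem B.1.* Every frame is stable for the first layer. Apply Lemmas B.3 and B.4 alternately. Normality for earlier layers survives each refinement. ∎

### B.3 Exchanging Two Blocks

Fix a frame that is normal for all layers. For $A,B\ge0$, define
$$x=\pi\,z_0^A\,(z_0z_1z_0)\,z_0^B,\qquad x'=\pi\,z_0^A\,(z_1z_0z_0)\,z_0^B.\tag{3}$$
Call the three bracketed blocks the *zone*.

Let $X,X'$ be the inputs of a layer on $x,x'$, and let $Y$ be a nonempty word of states. An escaping register of the layer *hides the zone from $Y$* if two conditions hold for the last query of $XY$ and of $X'Y$:

- every key in the zone has clipped offset $\bot$ in both runs;
- every other key has the same clipped offset in both runs.

**Lemma B.5.** *Let $y$ be a nonempty token string. In each layer, let $Y$ be the input states at the positions of $y$ in the run on $xy$. Suppose that every escaping register hides the zone from every nonempty prefix of its layer's $Y$. Then the model predicts the same token after $xy$ and after $x'y$.*

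*Proof.* We show by induction on the layers that the two runs have the same states on $y$. Suppose that a layer receives $XY$ and $X'Y$. Its parked registers have the same values in both runs outside the zone. For any head and any query in $y$, the two views are therefore
$$V\,W_0^PW_1^PW_0^P\,V'\qquad\text{and}\qquad V\,W_1^PW_0^PW_0^P\,V',$$
with the same $V,V'$ and $P$.

Both middle parts have image $e_P$, so the keys in $V$ keep their types. So do the keys in the third block and in $V'$. For a key in an exchanged block, the monoid part of its type is
$$\mu(\text{the rest of that block's view})\,e_P\,\mu(V')$$
in either order. These types are only permuted. Hence the histograms agree, and so do the output states. ∎

In particular, suppose that every escaping register hides the zone from all words of length at most $K\le\infty$. Repeated use of the lemma shows that the first $K-|y|$ tokens generated after $xy$ and after $x'y$ agree.

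**Lemma B.6.** *Each escaping register has the following properties, where $c>0$ depends only on the model and the frame.*

(a) *Let $A=0$ and fix $K$. For all large $B$, it hides the zone from every $Y$ of length at most $K$ that contains no reset of this register.*

(b) *If it is a signed counter without resets and $A=0$, then for all large $B$ it hides the zone from every $Y$ of length at most $cB$.*

(c) *If it is a forward counter and $A=0$, then for all large $B$ it hides the zone from every $Y$.*

(d) *If it is a gated counter and $B$ is a large enough constant, then for all large $A$ it hides the zone from every $Y$ of length at most $cA$.*

*Proof.* Let $\gamma=g(0)$, which has infinite order.

First consider a group register or a forward counter, with $A=0$ and no reset in $Y$. For a key after the zone, the offset is a product of steps along a stretch on which the two runs agree. For a key in $\Pi$ or in the zone, the offset in either run is $\alpha\gamma^B\omega$. Here $\alpha$ lies in a finite set independent of $B$, and $\omega$ is the product along $Y$. It suffices to show that these offsets miss the window.

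If $|Y|\le K$, there are finitely many $\omega$, so they miss it for all large $B$. For a signed counter,
$$|\alpha+B\gamma+\omega|\ge B-O(1)-O(|Y|),$$
which gives (b). For a forward counter, $\alpha,\omega\ge0$ and $\gamma\ge1$, which gives (c).

Now consider a gated counter, with window inside $[-D,D]$. Its steps commute, so its values outside the zone agree in the two runs. Only keys in the zone need to be checked. Let $q\ge A$ be its value just before the zone, and put $C=2g(0)+g(1)$. Its values in the zone lie in $[q,q+C]$, and its value at the end of $X$ is $q+C+B\gamma$.

For (a), let $u$ be the least positive factor $u_a$. Each update in $Y$ maps $p$ to at least $up-1$. The final value is at least $u^KB-K$, which exceeds $q+C+D$ for large $B$.

For (d), fix $B>D$. If $Y$ contains only steps, the final value exceeds $q+C+D$. Otherwise, let $\bar u$ be the largest factor below $1$, and let $\bar v\ge1$ be the largest $v_a$. The final value is at most
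$$\bar u\,(q+C+B\gamma)+\bar v\,|Y|.$$
This is less than $q-D$ when $|Y|\le(1-\bar u)A/(2\bar v)$ and $A$ is large. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.2

**Part (a).** Apply Theorem B.1 to the frame $(\langle\mathrm{I}\rangle,0,1)$, and take $A=0$ in (3). Write $x=\langle\mathrm{I}\rangle s$ and $x'=\langle\mathrm{I}\rangle s'$. The binary strings $s,s'$ first differ at an index $k\le|\pi|+|z_0|$ that does not depend on $B$. Put
$$y=\langle\mathrm{NL}\rangle\langle\mathrm{O}\rangle\,s_1\cdots s_{k-1},\qquad K=|y|=k+1.$$
A correct model predicts $s_k$ after $xy$, and the different token $s'_k$ after $x'y$.

By Lemma B.5, some escaping register fails to hide the zone from a prefix of its states on $y$. For large $B$, Lemma B.6(a) implies that this register is reset within $y$. Since it is escaping, it advances by the infinite-order element $g(0)$ across each copy of $z_0$. The claim follows with $z=z_0$ and $\langle\mathrm{I}\rangle\sigma=\pi z_0z_1z_0$.

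**Part (b).** Reset the register to the identity at $\langle\mathrm{I}\rangle$ and $\langle\mathrm{O}\rangle$, and step by $\gamma$ elsewhere. For a text of length $n$, the token $s_j$ has ID $\gamma^j$, and the closing line break has ID $\gamma^{n+1}$. After $k$ answer tokens, the query has ID $\gamma^k$.

Exactly one key has offset $\gamma^{-1}$, and it is $s_{k+1}$ when $k<n$. A key with offset $\gamma^{-2}$ exists exactly when $k<n$. In that case, output the token at offset $\gamma^{-1}$. Otherwise, output $\langle\mathrm{EOS}\rangle$. ∎

### C.2 Proof of Theorem 3.3

We repeat the construction and track $\lambda=|\pi|+|z_0|$, which starts at $2$.

After the refinement with $01$ and $10$, every counter has $g(0)=g(1)$. It is parked if this integer is zero, and escaping otherwise. One application of Lemma B.2 to the shared $\mu$ balances all heads. The normal frame has size $\lambda_1\le2\rho^2\lambda$.

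In Lemma B.4 we have $|\alpha|,|\omega|\le\rho\lambda_1$ and $|g(b)|\ge|b|$, so $R=3\rho\lambda_1$ suffices. A superblock has length at most $(R+3)\lambda_1\le4\rho\lambda_1^2$.

In (2), each head's part of $H_{\xi,t}$ counts at most $\lambda_1+8\rho\lambda_1^2\le9\rho\lambda_1^2$ keys. Each linear form is thus an affine function of $m-1$, with integer slope and with intercept at most $9\rho^2\lambda_1^2$ in absolute value. Its sign is constant from $m_0=10\rho^2\lambda_1^2$ on. The next frame has size
$$\lambda'\le\lambda_1+(m_0+1)\,4\rho\lambda_1^2\le45\rho^3\lambda_1^4\le720\rho^{11}\lambda^4\le\rho^{21}\lambda^4 .$$
Hence $\rho^7\lambda'\le(\rho^7\lambda)^4$. After all $\ell$ layers, $\rho^7\lambda\le\rho^{8\cdot4^\ell}$.

In the proof of Theorem 3.2(a), $K\le\lambda+1$. The offsets in Lemma B.6 therefore have $|\alpha|\le3\rho\lambda$ and $|\omega|\le2\rho\lambda$. Taking $B=6\rho\lambda$ puts them outside every window. The model fails on one of two strings of length at most
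$$(B+3)\lambda\le7\rho\lambda^2\le(\rho^7\lambda)^2\le\rho^{4^{\ell+2}}.\qquad∎$$

## D Proofs for Sections 4.1 and 4.2

### D.1 Proof of Theorem 4.1

**Lower Bounds.** Suppose that a state $q$ has two outgoing transitions inside its component. Then there are loops $l_0,l_1$ at $q$ that begin with different letters. Let $\sigma$ lead from the initial state to $q$, and let $\sigma'$ lead from $q$ to an accepting state. For (a), let $l$ be empty. For (b), choose $q$ in a branching component with a line-break transition inside it, and let $l$ be a loop at $q$ through that transition.

Apply Theorem B.1 to the frame
$$\bigl(\langle\mathrm{I}\rangle\sigma,\ \ l_0l_1l,\ \ l_1l_0l\bigr),$$
and take $A=0$ in (3). Write $x\sigma'=\langle\mathrm{I}\rangle s$ and $x'\sigma'=\langle\mathrm{I}\rangle s'$. Both texts lie in $L$, and they first differ at an index $k$ independent of $B$.

For (a), take $y=\sigma'\langle\mathrm{NL}\rangle\langle\mathrm{O}\rangle s_1\cdots s_{k-1}$. By Lemmas B.5 and B.6(a), a model without resets makes the same prediction after $xy$ and $x'y$ when $B$ is large. It fails on one of the texts.

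For (b), the block $z_0$ contains a line break. The column ID is therefore bounded on the strings $\pi z_0^m$, so it is not escaping. All escaping registers of a 2D model are then forward counters. By Lemmas B.5 and B.6(c), for large $B$ the two prompts produce identical generations of any length.

**Upper Bounds.** Let $s\in L$ have length $n$, and let $s_{n+1}$ be the closing line break. Let $e_1,\dots,e_n$ be the transitions taken on $s$, and let $e_0$ be a new symbol.

The first layer runs a finite automaton. For $0\le k\le n$, it labels the position of $s_{k+1}$ with (source, $e_k$). It labels the $k$-th answer token with (answer, $e_k$), where $\langle\mathrm{O}\rangle$ counts as answer token $0$. It also records the current and previous tokens.

In the second layer, consider the query at answer token $k$, and put $e=e_k$. The number of source keys labelled $e$, minus the number of answer keys labelled $e$, equals the number of occurrences of $e$ among $e_{k+1},\dots,e_n$. The layer tests whether this linear form is zero.

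*Case 1: $e$ does not occur again.* Then $s_{k+1}$ is the last source key labelled $e$. The monoid part of the type identifies this key and tells whether $\langle\mathrm{O}\rangle$ immediately follows it. If so, output $\langle\mathrm{EOS}\rangle$. Otherwise, output its token.

In the remaining cases $e$ occurs again, so $e$ and $e_{k+1}$ lie inside one component $\mathcal C$.

*Case 2: $\mathcal C$ is not branching.* Then $e$ determines $e_{k+1}$, and hence $s_{k+1}$.

*Case 3: $\mathcal C$ is branching.* This arises only in (b), where no transition inside $\mathcal C$ reads a line break. A run that leaves a component never returns to it. All source keys labelled $e$ therefore lie in one row and have distinct columns. Answer token $k$ has the same column as $s_k$. So $s_{k+1}$ is the unique source key labelled $e$ in the next column. ∎

### D.2 Proof of Theorem 4.2

**Upper Bounds.** The column ID is a gated counter, and it can also be written as a signed counter with resets. So Theorem 4.1(b), with $L=\{0,1\}^*$, gives the three entries for copying without a scratchpad.

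To reverse with a signed counter, let the first layer mark whether $\langle\mathrm{O}\rangle$ has occurred. In the second layer, start at $0$, step by $+1$ before $\langle\mathrm{O}\rangle$, and step by $-1$ from it on. Then $\langle\mathrm{I}\rangle$ has ID $1$, the token $s_j$ has ID $j+1$, and answer token $k$ has ID $n+1-k$. The unique unmarked key at offset zero is $s_{n-k}$, or $\langle\mathrm{I}\rangle$ when $k=n$. Output that token, with $\langle\mathrm{EOS}\rangle$ in place of $\langle\mathrm{I}\rangle$.

To copy without resets, write this reversal as the scratchpad. Then emit $\langle\mathrm{NL}\rangle$ with step $0$, and step by $+1$ from $\langle\mathrm{A}\rangle$ on. The unmarked keys at offset zero are now $s_1,\dots,s_n$ in turn, followed by the closing line break, at which the model stops. The cost is $n$.

To reverse with row and column IDs, write rows that consist of $\langle\mathrm{O}\rangle$, then $n$ cells, then a line break. Each cell has an upper and a lower symbol. The source row is read as having $s$ on the upper track and blanks on the lower track.

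From one row to the next, the upper track shifts right and the lower track shifts left. A blank enters the upper track in cell $1$. The symbol leaving the upper track enters the lower track in cell $n$. After exactly $n$ steps the upper track is blank, and the lower track holds the reversal. The next row then starts with $\langle\mathrm{A}\rangle$ and copies the lower track.

A query in column $c$ needs only columns $c,c+1,c+2$ of the previous row and the set of tokens in its own row. Finite windows provide both. The cost is $O(n^2)$, and all registers used are gated counters.

**Linear and Infinite Lower Bounds.** Apply Theorem B.1 to $(\langle\mathrm{I}\rangle,0,1)$, and use the two strings in (3). Suppose that their correct answers first differ at index $k$, and that the zone is hidden from all words of length at most $K$. The first $K-2$ generated tokens then agree. A correct model must therefore use a scratchpad longer than $K-k-4$.

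- For forward counters, Lemma B.6(c) gives $K=\infty$. Neither task is possible.
- For copying with signed counters without resets, take $A=0$. Then $k$ is constant, $n=\Theta(B)$, and Lemma B.6(b) gives $K=\Omega(B)$.
- For reversal with gated counters, fix $B$. Then $k$ is constant, $n=\Theta(A)$, and Lemma B.6(d) gives $K=\Omega(A)$.

**The Quadratic Lower Bound.** Fix a 2D model that reverses all binary strings, with windows inside $[-D,D]$. Put $m=\lfloor n/2\rfloor$, and consider the sources $0^{n-m}b$ with $b\in\{0,1\}^m$. We may assume that their scratchpads have length at most $n^2$.

Stop each transcript after $m$ answer symbols. These symbols occupy columns $1,\dots,m$ and spell $b$ backwards. Call a token *inner* if its column is at most $m$. The inner tokens of the prompt do not depend on $b$. Call a row *long* if it reaches column $m+1$, and let its *tail* be the part beyond column $m+D$.

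From a later inner query, every key in a tail has column offset $\bot$. For a given tail, its part of the view therefore depends only on the forward counters' offsets from the end of that row to the query, each capped at $D+1$. There are a constant number of such tuples.

For each long row, record:

1. the tokens and all states in columns $m+1,\dots,m+D$, as far as they exist;
2. the first token of the next row;
3. the increase of every forward counter along the tail;
4. for each head and each capped tuple, the $\mu$-image and the histogram of the tail's view, taken as a word by itself.

Each record fits in $C\log n$ bits, for a constant $C$.

The list of records determines all inner tokens and their states, from left to right. Each inner token is a known prompt token, is predicted at the preceding inner token, or is given by item 2. Items 1 and 3 keep the register values known. The histogram of a concatenation is determined by the histograms and $\mu$-images of its parts, so items 1 and 4 complete every histogram. Finally, a row before the answer is long exactly when it has a token other than a line break in column $m$. We therefore know when to read the next record.

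Hence the list determines $b$. Since there are $2^m$ choices of $b$, some transcript has $\Omega(m/\log n)$ long rows. Apart from the source row, they all lie in $\langle\mathrm{O}\rangle w\langle\mathrm{NL}\rangle$, where $w$ is the scratchpad. Each has more than $m$ tokens, so $|w|=\Omega(n^2/\log n)$. ∎

## E Proof of Theorem 4.3

Fix a rotary head, and define
$$\kappa_t(a,a';\Delta)=\mathbb E_\beta\operatorname{Re}\bigl[c_t(a,a';\beta)\,e^{\mathrm i\langle\beta,\Delta\rangle}\bigr].$$
By the Riemann–Lebesgue lemma, $\kappa_t\to0$ as $\|\Delta\|_\infty\to\infty$. Setting $\kappa_t(a,a';\infty)=0$ makes it continuous on the one-point compactification of the offset lattice.

The limiting logits are the values of $s_0+\sum_t\kappa_t$ on the product of these compact spaces. They form a compact set that avoids the thresholds, so they stay at some distance $\eta>0$ from them.

Choose $D$ such that $|\kappa_t|<\eta/J$ whenever $\|\Delta\|_\infty>D$. Replacing every such $\Delta_t$ by $\infty$ changes the expected logit by less than $\eta$, and so does not change its rounded value. The rounded expected logit is thus a function of the two states and of the offsets clipped to $[-D,D]$. Using it in every rotary head defines a clipped Transformer $\mathcal T_\infty$.

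On inputs of length at most $N$, all counter values are $O(N)$. If each axis reads at most $k$ counters, the averages in (1) are evaluated at $O(N^k)$ arguments in total. By Hoeffding's inequality, each average deviates from its mean by at least $\eta/J$ with probability at most $2e^{-c'd}$, for a constant $c'>0$.

Take $c=c'/(k+1)$ and $N=e^{cd}$. By a union bound, with probability at least $1-Ce^{-cd}$ no such deviation occurs. The two models then have the same rounded logits, and by induction on the layers they have the same states.

For (a) and (b), Theorems 3.2 and 4.1 give a fixed text that $\mathcal T_\infty$ fails to copy. For large $d$, its prompt and answer together have length at most $e^{cd}$, so $\mathcal T_d$ fails on it too.

For (c), use the counter from Theorem 3.2(b) with $\gamma=1\in\mathbb Z$. Take one axis, $s_0=0$, frequencies uniform on $[0,2\pi]$, and the profile $e^{\mathrm i\beta}$. The limiting logit is $1$ at offset $-1$ and $0$ elsewhere. Round it to the nearest integer and apply hard attention. Output the selected token, with $\langle\mathrm{EOS}\rangle$ in place of the line break. Then $\mathcal T_\infty$ copies every binary string, and $\mathcal T_d$ does so whenever $2|s|+3\le e^{cd}$. ∎
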